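\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Fmon}{F_{\mathrm{mon}}^d}
\newcommand{\nran}{n^{\mathrm{ran}}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\va}{{\boldsymbol{\alpha}}}
\newcommand{\vd}{{\boldsymbol{\delta}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

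\begin{document}

\title{A Short Proof of the Intractability of Monte Carlo
Approximation of Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider randomized methods that approximate a monotone function of
$d$~variables in~$L_1$ from function values. Kunsch proved that an
error~$\eps$ requires of the order of $\exp(c\sqrt d/\eps)$ values or
more, for $\eps$ between a multiple of $1/\sqrt d$ and a constant, so that
the problem is not weakly tractable. We give a short proof of this theorem,
including its numerical constants. The argument shows that a good method
would force a certain probability density to be smaller than its variance
permits. It has one free parameter and needs neither a normal approximation
nor estimates of binomial coefficients. We also shorten the proof of the
accompanying upper bound and improve its logarithmic factor.
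\end{abstract}

\noindent\textbf{Keywords.\;} Monotone functions; randomized algorithms;
information-based complexity; lower bounds; Poisson process;
weak tractability.

\section{Introduction}

The problem of this paper is to recover a function from the class
\[
  \Fmon := \{f\colon[0,1]^d\to[-1,1] \mid
            f(\vx)\le f(\vy) \text{ whenever } \vx\le\vy\}
\]
in the norm of $L_1([0,1]^d)$, where vectors are compared coordinate by
coordinate. A deterministic method evaluates $f$ at up to $n$~nodes, each of
which may depend on the values seen before, and then returns an arbitrary
element of~$L_1$. A Monte Carlo method $A_n=(A_n^\omega)_{\omega\in\Omega}$
is a randomly chosen deterministic method, subject to the usual
measurability conditions. Its error, and the complexity of the problem, are
\begin{align*}
  e(A_n,\Fmon) &:= \sup_{f\in\Fmon}\E\|f-A_n^\omega(f)\|_{L_1}\,,\\
  \nran(\eps,\Fmon) &:= \min\{n\in\N_0 \mid
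        e(A_n,\Fmon)\le\eps \text{ for some } A_n\}\,.
\end{align*}
We speak of \emph{varying cardinality} if, for each input, only the expected
number of nodes is bounded by~$n$.

Deterministic methods need at least $2^{d-1}$ nodes for an error of~$1/2$,
see Hinrichs, Novak and Wo\'zniakowski~\cite{HNW11}. Kunsch~\cite{Ku18}
showed that randomization helps, but that the problem stays intractable.
The latter result \cite[Theorem~4.1]{Ku18} is our main concern. It states
that
\begin{equation}\label{eq:Kunsch}
  \nran(\eps,\Fmon) > 108\,\exp\biggl(\frac{\sqrt d}{15\,\eps}-10\biggr)
  \quad\text{for $d\ge100$ and }
  \frac1{15}\sqrt{\frac{100}{d}}\le\eps\le\frac1{15}\,.
\end{equation}

Section~\ref{sec:survey} reviews the known proofs of such bounds and
specifies what we take from them. In Section~\ref{sec:UB} we give a shorter
analysis of Kunsch's algorithm, which yields
\[
  \nran(\eps,\Fmon)
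   \le \exp\biggl[C\,\frac{\sqrt d}{\eps}\Bigl(1+\log\frac d\eps\Bigr)\biggr].
\]
In \cite[Theorem~3.3]{Ku18} the last factor of the exponent carries the
power~$3/2$. Section~\ref{sec:LB}, which can be read on its own, contains
the proof of
\[
  \nran(\eps,\Fmon)
   > \frac{\eps^2}{16}\biggl(1+\frac1{10\,\eps\sqrt d}\biggr)^{d}
  \qquad\text{for $d\in\N$ and $0<\eps\le\frac1{15}$}\,,
\]
from which \eqref{eq:Kunsch} follows in a few lines. No result
of~\cite{Ku18} is used in the proofs.

Much of the earlier work deals with monotone Boolean functions, that is,
with sign-valued functions on~$\{0,1\}^d$. Our proof of~\eqref{eq:Kunsch}
applies to those as well, see Remark~\ref{rem:Boolean}.

\section{Survey on earlier proofs}\label{sec:survey}

\subsection{Upper bounds -- few active variables}

Bshouty and Tamon~\cite{BT96} showed that the Fourier expansion of a monotone
Boolean function is concentrated on terms with $O(\sqrt d/\eps)$ active
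variables. The coefficients of these terms can be estimated from random
samples, as in Linial, Mansour and Nisan~\cite{LMN93}. Kunsch carried this
over to $[0,1]^d$ by an analysis of each Haar level. Harms and
Yoshida~\cite{HY22} and Black~\cite{Bl24} pass to a finite grid instead.

We keep Kunsch's algorithm and his reduction to sign-valued inputs. The
analysis by levels is replaced by the identity~\eqref{eq:influence} for the
influence of a variable, measured by variance as in
Keller~\cite[Definition~3]{Ke11}. This identity is the continuous version of
the familiar fact that the influences of a monotone Boolean function are its
linear Fourier coefficients.

\subsection{Lower bounds -- random orthants}

Kunsch's proof of~\eqref{eq:Kunsch} refines an argument of Blum, Burch and
Langford~\cite{BBL98}. The input is a random union of orthants
$\{\vx\mid\vx\ge\vu\}$, and one has to control its conditional distribution
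after $n$~evaluations. This takes an augmented oracle, the Berry--Esseen
inequality, and a scaling argument for five numerically tuned parameters.
Blais et al.~\cite[Theorem~3.2]{BCOST15} had obtained the order
$\exp(c\sqrt d/\eps)$ for $\eps\ge d^{-1/6}$ by hardness amplification.

Closest to our proof is a construction from property testing. In a random
family of orthants, as introduced by Talagrand~\cite{Ta96}, the points
covered exactly once form mutually incomparable cells, and a monotone
function can be prescribed independently on each of them,
see \cite{BB16,CWX17}. Chen et al.~\cite[Proposition~8]{CDLNS24}, adapting
an argument of O'Donnell and Wimmer, estimate the total size of the cells
for $\eps\ge1/\sqrt d$. Black~\cite{Bl24} uses the cells to obtain the order
$\exp(c\sqrt d/\eps)$ for methods with independent uniform nodes. In these
two papers one selects a thin band of layers of $\{0,1\}^d$, matches the
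size and the number of the orthants to it, bounds the probability of single
coverage throughout the band, and finally measures the band by binomial
estimates. The fraction of the cube guaranteed in~\cite{CDLNS24} is
below~$0.03$, which is too little for~\eqref{eq:Kunsch}. For freely chosen
nodes one also has to bound the size of individual cells.

We take the cells from this line of work, and the averaging over signs from
Bakhvalov~\cite{Ba59}. Our contribution is the way the cells are measured.
The orthants come from a Poisson process whose intensity is left
unspecified. The expected total volume of the cells, as a function of the
logarithm of the intensity, is then a probability density with a known
variance, so it must be large somewhere. This removes the band, the matching
of parameters, and the binomial estimates. (Trying all scales in order to
hit a set exactly once is an idea known from Valiant and
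Vazirani~\cite{VV86}.)

\section{Breaking the curse with random samples}\label{sec:UB}

Let $\psi_0,\psi_1,\ldots$ be the Haar basis of $L_2([0,1])$, and let
$r\in\N$. All we use is that the basis is orthonormal, that $\psi_0=1$, and
that its first $2^r$ members span the step functions on $2^r$ intervals of
equal length. For $\va\in\N_0^d$ put
\[
  \psi_\va(\vx):=\prod_{j=1}^d\psi_{\alpha_j}(x_j)\,,\qquad
  \tilde f(\va):=\langle f,\psi_\va\rangle\,,\qquad
  |\va|_0:=\#\{j\mid\alpha_j\ne0\}\,.
\]
For $k\in\{1,\ldots,d\}$ let
$\Lambda:=\{\va\mid \max_j\alpha_j<2^r,\ |\va|_0\le k\}$. With independent
uniform points $\vX_1,\ldots,\vX_n\in[0,1]^d$, Kunsch's algorithm reads
\[
  \bar A_{n,k,r}(f):=\frac12\int_{-1}^1\sgn h(f_t)\dd t\,,
  \qquad
  h(f):=\sum_{\va\in\Lambda}
        \biggl(\frac1n\sum_{i=1}^n f(\vX_i)\psi_\va(\vX_i)\biggr)\psi_\va\,,
\]
where $f_t:=\sgn(f-t)$ and $\sgn 0:=1$. The next lemma controls the
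coefficients outside~$\Lambda$.

\begin{lemma}\label{lem:coeff}
If $f\in\Fmon$ takes only the values $\pm1$, then
\[
  \sum_{\va}|\va|_0\,\tilde f(\va)^2\le2\sqrt{d/3}
  \qquad\text{and}\qquad
  \sum_{\va\colon\max_j\alpha_j\ge2^r}\tilde f(\va)^2\le\frac d{2^r}\,.
\]
\end{lemma}

\begin{proof}
With all variables except $x_j$ fixed, $f$ is almost everywhere equal to a
step $g(x_j)=\sgn(x_j-a)$ with $a\in[0,1]$. We have
\[
  \sum_{l\ge1}\langle g,\psi_l\rangle^2
   =1-(1-2a)^2=\int_0^1g(x)\,(4x-2)\dd x\,,
  \qquad
  \sum_{l\ge2^r}\langle g,\psi_l\rangle^2\le2^{-r}\,.
\]
The inequality holds because $g$, when set to zero on one interval of
length~$2^{-r}$, lies in the span of $\psi_0,\ldots,\psi_{2^r-1}$.
Integration over the other variables and Parseval's identity give
\begin{equation}\label{eq:influence}
  \sum_{\va\colon\alpha_j\ge1}\tilde f(\va)^2=\langle f,\,4x_j-2\rangle\,,
  \qquad
  \sum_{\va\colon\alpha_j\ge2^r}\tilde f(\va)^2\le2^{-r}\,.
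\end{equation}
Now sum over~$j$. The functions $4x_j-2$ are orthogonal with squared
norm~$4/3$, so $\langle f,\sum_j(4x_j-2)\rangle\le\sqrt{4d/3}$ by the
Cauchy--Schwarz inequality.
\end{proof}

Each term of the following error bound is smaller than its counterpart in
\cite[Theorem~3.3]{Ku18}.

\begin{theorem}\label{thm:UB}
For $n,r\in\N$ and $1\le k\le d$ we have
\[
  e(\bar A_{n,k,r},\Fmon)
   \le \frac{2d}{2^r}+\frac{4\sqrt{d/3}}{k+1}
       +\frac2n\biggl(\frac{2^r\eu\,d}{k}\biggr)^{k}.
\]
There is an absolute constant $C$ such that, for $0<\eps<1$,
\[
  \nran(\eps,\Fmon)\le\min\Biggl\{
    \exp\biggl[C\,\frac{\sqrt d}{\eps}\Bigl(1+\log\frac d\eps\Bigr)\biggr],\
    \biggl\lceil\frac d{2\eps}\biggr\rceil^{d}\Biggr\}\,.
\]
\end{theorem}

\begin{proof}
Since $f=\frac12\int_{-1}^1f_t\dd t$, by the triangle inequality it is enough
to bound $\E\|f-\sgn h(f)\|_{L_1}$ for sign-valued $f\in\Fmon$. For such~$f$
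we have $|f-\sgn h(f)|\le2\,(f-h(f))^2$ pointwise. Each coefficient of~$h(f)$
has mean $\tilde f(\va)$ and variance at most
$\|f\psi_\va\|_{L_2}^2/n=1/n$. By Lemma~\ref{lem:coeff},
\[
  \E\|f-h(f)\|_{L_2}^2
   \le\sum_{\va\notin\Lambda}\tilde f(\va)^2+\frac{\#\Lambda}n
   \le\frac d{2^r}+\frac{2\sqrt{d/3}}{k+1}+\frac{\#\Lambda}n\,,
\]
and the middle term can be omitted if $k=d$. The error bound follows from
$\#\Lambda\le2^{rk}\sum_{l\le k}\binom dl\le(2^r\eu\,d/k)^k$. With
\[
  r:=\Bigl\lceil\log_2\frac{6d}\eps\Bigr\rceil,\quad
  k:=\min\Bigl\{d,\Bigl\lfloor\frac{7\sqrt d}\eps\Bigr\rfloor\Bigr\},\quad
  n:=\Bigl\lceil\frac6\eps\Bigl(\frac{12\,\eu\,d^2}\eps\Bigr)^{k}\Bigr\rceil,
\]
every term present is at most~$\eps/3$. This gives the first entry of the
minimum.

For the second entry, extend $f\in\Fmon$ to a monotone function on~$\R^d$,
with value $1$ if some coordinate exceeds~$1$, and value $-1$ at all other
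points outside the cube. Let $\eta:=2\eps/d$, let $\vU$ be uniform on
$(0,1)^d$, and approximate $f(\vx)$ by the value at the nearest point of the
grid $\eta(\vU+\Z^d)$. Only grid points in the cube have to be evaluated.
Their number is at most $\lceil1/\eta\rceil^d$ and has mean~$\eta^{-d}$. For
fixed~$\vx$, the nearest grid point is distributed as $\vx+\vV$ with $\vV$
uniform on $[-\eta/2,\eta/2]^d$. A monotone $g\colon\R\to[-1,1]$ satisfies
$\int_\R|g(x+v)-g(x)|\dd x\le2|v|$. Shifting one coordinate at a time, we
see that the expected error is
\[
  \E\int_{[0,1]^d}|f(\vx+\vV)-f(\vx)|\dd\vx
   \le2\sum_{j=1}^d\E|V_j|=\frac{d\,\eta}2=\eps\,.\qedhere
\]
\end{proof}

\begin{remark}[On the rounding]
In \cite[Theorem~3.3]{Ku18} the second entry is printed as $(d/(2\eps))^d$,
while the proof given there arrives at $(d/\eps)^d$. Our entry is at most
$(d/\eps)^d$, and the printed value is exactly the expected number of nodes
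of the shifted grid. For fixed cardinality the printed value cannot hold in
general. With $d=1$ and $1/2<\eps<1$ it would allow no node at all, and then
the error is at least~$1$ for one of the constant inputs~$\pm1$.
\end{remark}

\section{Intractability in the Monte Carlo setting}\label{sec:LB}

\subsection{The result -- a lower bound in every dimension}

\begin{theorem}\label{thm:LB}
For all $d\in\N$ and $0<\eps\le\frac1{15}$ we have
\begin{equation}\label{eq:LB}
  \nran(\eps,\Fmon)
   >\frac{\eps^2}{16}\biggl(1+\frac1{10\,\eps\sqrt d}\biggr)^{d}.
\end{equation}
In particular, for $d\ge100$ and
$\frac1{15}\sqrt{100/d}\le\eps\le\frac1{15}$,
\[
  \nran(\eps,\Fmon)>108\,\exp\biggl(\frac{\sqrt d}{15\,\eps}-10\biggr).
\]
Both bounds remain valid for methods with varying cardinality.
\end{theorem}

This contains every assertion of \cite[Theorem~4.1]{Ku18}. In the notation
used there, $d_0=100$, $\eps_0=c=\frac1{15}$, $\sigma_0=1$ and
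$\nu=108\,\eu^{-10}$.

\begin{remark}[No weak tractability]
Weak tractability means that $\log\nran(\eps,\Fmon)=o(\eps^{-1}+d)$ as
$\eps^{-1}+d\to\infty$, see~\cite{NW08}. It fails along $\eps=1/\sqrt d$,
where \eqref{eq:LB} gives $\nran>1.1^d/(16\,d)$ for $d\ge225$.
\end{remark}

\subsection{The proof of the lower bound}

Fix a Monte Carlo method with error at most~$\eps$ that uses, for every
input, at most $n$ nodes in expectation. We show that
\begin{equation}\label{eq:key}
  M:=\eps+\sqrt{\frac n{(1+\theta/2)^d}}
   \ \ge\ \frac1{\sqrt{12\,\theta^2d+2\pi^2}}
  \qquad\text{for every $\theta>0$.}
\end{equation}
Steps 1 and~2 bound a probability density by~$M$, Step~3 compares this bound
with its variance, and Step~4 inserts numbers.

\subsubsection*{Step 1: Hiding signs in cells.}

Take any points $\vu_1,\ldots,\vu_N\in[0,1]^d$, $N\ge0$, and put
$S(\vx):=\{i\mid\vu_i\le\vx\}$. The \emph{cells}
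$C_i:=\{\vx\mid S(\vx)=\{i\}\}$ are disjoint. Let $v_i$ denote their
volumes. For $\vd\in\{-1,1\}^N$ define
\[
  f_\vd(\vx):=\begin{cases}
     -1       &\text{if $S(\vx)=\emptyset$,}\\
     \delta_i &\text{if $S(\vx)=\{i\}$,}\\
     +1       &\text{if $\#S(\vx)\ge2$.}
  \end{cases}
\]
This function is monotone, since $\vx\le\vy$ implies
$S(\vx)\subseteq S(\vy)$.

Run the method on $f_\vd$ with uniformly random~$\vd$, and let $p_i$ be the
probability that it places a node in~$C_i$. Then
$\sum_ip_i^2\le\sum_ip_i\le n$. For fixed~$\omega$, a run that avoids $C_i$
does not change when $\delta_i$ is flipped. Its output~$g$ satisfies
$|g-1|+|g+1|\ge2$, so its error on~$C_i$, averaged over the two signs, is at
least~$v_i$. With the Cauchy--Schwarz inequality we obtain
\begin{equation}\label{eq:cells}
  \eps\ \ge\ \sum_i(1-p_i)\,v_i
      \ \ge\ \sum_iv_i-\Bigl(n\sum_iv_i^2\Bigr)^{1/2}.
\end{equation}

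\subsubsection*{Step 2: Random cells.}

Let $\mu$ be the product probability measure on $[0,1]^d$ that gives the box
$B_\vx:=\{\vu\in[0,1]^d\mid\vu\le\vx\}$ the mass
\[
  q(\vx):=(x_1\cdots x_d)^\theta .
\]
Let $N$ be Poisson distributed with an arbitrary mean $\lambda>0$, and draw
the $\vu_i$ independently from~$\mu$. This is a Poisson process: the numbers
of points in disjoint sets are independent, and the number in a set $B$ is
Poisson distributed with mean $\lambda\mu(B)$, see~\cite[Chapter~3]{LP17}.

A point $\vx$ lies in some cell if and only if $B_\vx$ contains exactly one
of the~$\vu_i$. Hence
\[
  \E\sum_iv_i=\int_{[0,1]^d}\lambda q(\vx)\,\eu^{-\lambda q(\vx)}\dd\vx\,.
\]
Two points $\vx,\vy\in(0,1]^d$ lie in a common cell if and only if
$B_\vx\cap B_\vy$ contains exactly one of the~$\vu_i$ and the rest of
$B_\vx\cup B_\vy$ contains none. As $\lambda\eu^{-\lambda w}\le1/w$ for
$w>0$, this has probability
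\[
  \lambda\mu(B_\vx\cap B_\vy)\,\eu^{-\lambda\mu(B_\vx\cup B_\vy)}
   \le\frac{\mu(B_\vx\cap B_\vy)}{\sqrt{q(\vx)\,q(\vy)}}
   =\prod_{j=1}^d\biggl(\frac{\min\{x_j,y_j\}}{\max\{x_j,y_j\}}\biggr)^{\theta/2}.
\]
Integration over $\vx$ and $\vy$ gives
\begin{equation}\label{eq:second}
  \E\sum_iv_i^2
   \le\biggl(2\int_0^1\!\!\int_0^y(x/y)^{\theta/2}\dd x\dd y\biggr)^{d}
   =(1+\theta/2)^{-d}.
\end{equation}
We take expectations in~\eqref{eq:cells}, apply Jensen's inequality to the
square root, and write $\lambda=\eu^z$. The result is
\begin{equation}\label{eq:density}
  \rho(z):=\int_{[0,1]^d}\eu^zq(\vx)\exp\bigl(-\eu^zq(\vx)\bigr)\dd\vx
   \ \le\ M\qquad\text{for all $z\in\R$.}
\end{equation}

\subsubsection*{Step 3: A small density has a large variance.}

Let $\vX$ be uniform on $[0,1]^d$, let $T$ be an independent standard
exponential variable, and put
\[
  Y:=\log\frac T{q(\vX)}=\log T+\theta\sum_{j=1}^d\log\frac1{X_j}\,.
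\]
Then $\P\{Y\le z\}=1-\E\exp(-\eu^zq(\vX))$, so $\rho$ is the density of~$Y$.
The variables $\log(1/X_j)$ are standard exponential, with variance~$1$, and
$-\log T$ is standard Gumbel, with variance~$\pi^2/6$. On the other hand,
\eqref{eq:density} implies $\P\{|Y-\E Y|>t\}\ge1-2Mt$. The classical
comparison with a uniform distribution now reads
\[
  \theta^2d+\frac{\pi^2}6=\Var Y
   \ge\int_0^{1/(2M)}2t\,(1-2Mt)\dd t=\frac1{12\,M^2}\,,
\]
and this is~\eqref{eq:key}.

\subsubsection*{Step 4: Numerical values.}

Choose $\theta:=1/(5\eps\sqrt d)$. For $\eps\le\frac1{15}$ we have
\[
  12\,\theta^2d+2\pi^2
   \le\Bigl(\frac{12}{25}+\frac{20}{225}\Bigr)\frac1{\eps^2}
   <\Bigl(\frac4{5\eps}\Bigr)^2 .
\]
Thus \eqref{eq:key} gives $M>5\eps/4$, that is,
$n>(\eps/4)^2(1+\theta/2)^d$. This proves~\eqref{eq:LB}.

In the range of the second assertion, $s:=\sqrt d/(15\eps)$ satisfies
$10\le s\le d/10$. Therefore $\eps/4\ge1/(6s)$ and
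$\theta/2=1.5\,s/d\le0.15$. From $\log(1+x)\ge x/(1+x)$ we get
$(1+\theta/2)^d\ge\eu^{1.3s}$. Since $\eu^{0.3s}/s^2$ increases for
$s\ge10$, we conclude that
\[
  n>\frac{\eu^{1.3s}}{36\,s^2}\ge\frac{\eu^3}{3600}\,\eu^s
   >\frac{\eu^s}{180}>108\,\eu^{s-10}\,.
\]
The proof of Theorem~\ref{thm:LB} is complete.\qed

\begin{remark}[Boolean functions]\label{rem:Boolean}
The bound~\eqref{eq:Kunsch} also holds for monotone functions
$f\colon\{0,1\}^d\to\{-1,1\}$, with the uniform distribution in place of
volume. In Step~2, let each coordinate of $\vu_i$ be $0$ with
probability~$\eu^{-2\theta}$, and $1$ otherwise. Then
$\log q(\vx)=-2\theta\,\#\{j\mid x_j=0\}$ again has variance~$\theta^2d$,
and the right-hand side of~\eqref{eq:second} becomes
\[
  \Bigl(\frac{1+\eu^{-\theta}}2\Bigr)^{d}
   =\eu^{-\theta d/2}\cosh^d(\theta/2)
   \le\exp\Bigl(-\frac{\theta d}2+\frac{\theta^2d}8\Bigr).
\]
For $\theta=3s/d\le0.3$ this is at most $\eu^{-1.3s}$, which is what Step~4
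needs.
\end{remark}

\end{document}
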